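# Incremental Surrogate Optimization at the Exact Optimal Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental algorithms minimize an average of $T$ functions by examining one randomly drawn function per iteration. When the functions are $\mu$-strongly convex and $L$-smooth, Mairal's scheme MISO converges at the rate $1-1/(3T)$ provided that $T\ge 2L/\mu$. Later algorithms reach the optimal complexity up to constant factors. We determine the optimal rate itself, for all $T$, $L$ and $\mu$. It equals $1-r/T$, where $r$ is the positive root of an explicit quadratic equation. We attain this rate with a variant of MISO, and we prove that no first-order method with independent uniform sampling has a better dimension-free rate in expectation. A proximal version solves composite problems and loses at most a fraction $1/(2T)$ of the constant $r$.

## 1. Introduction

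Many estimation problems take the form

$$
\min_{\theta\in\mathbb R^p}\Big[f(\theta)\triangleq\frac1T\sum_{t=1}^T f^t(\theta)\Big],\tag{1.1}
$$

where each $f^t$ is $\mu$-strongly convex and $L$-smooth. We write $Q\triangleq L/\mu$, and denote the minimizer by $\theta^\star$ and the minimum by $f^\star$. Methods such as SAG [12], SDCA [13] and MISO [8] draw one index per iteration and still converge linearly. For MISO with minorizing surrogates, Mairal [8, Proposition 3.4] proves that

$$
\mathbb E[f(\theta_n)-f^\star]\le\Big(1-\frac1{3T}\Big)^n\frac{2T}{\mu}\|\nabla f(\theta_0)\|^2\qquad\text{when }T\ge 2Q.\tag{1.2}
$$

This result has been improved several times. Defazio, Caetano and Domke [2] obtain $1/2$ in place of $1/3$ for a closely related method. The condition $T\ge2Q$ is removed in [7, 11], and accelerated methods [1, 6, 7] need about $T+\sqrt{TQ}$ iterations, up to logarithmic factors.

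These results settle the order of the complexity, but leave the best rate open. For $1\ll T\ll Q$, write a rate as $1-C/\sqrt{TQ}$. The largest constant known to us is $C=\sqrt2$, for the variant of SAGA of Zhou, So and Cheng [17]. The lower bound of Lan and Zhou [6] gives $C\le4$ under a linear span assumption. Woodworth and Srebro [16] dispense with that assumption, without sharp constants. To our knowledge, the optimal rate is known only for $T=1$. There, the triple momentum method [15] matches the lower bound of Drori and Taylor [3].

In this paper, we close the gap for every $T$. Let $r$ be the positive solution of

$$
(T-1)(1+r)^2+\frac{(1+rQ)^2}{Q}=4T.\tag{1.3}
$$

Let $\mathcal R_n$ be the smallest worst-case value of $\mathbb E\|\theta_n-\theta^\star\|^2/\|\theta_0-\theta^\star\|^2$ among first-order methods with independent uniform sampling. The worst case is taken over all dimensions and all problems (1.1). Our main result is

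$$
(1-r)\Big(1-\frac rT\Big)^n\ \le\ \mathcal R_n\ \le\ Q\Big(1-\frac rT\Big)^n\qquad\text{for all }n\ge0.\tag{1.4}
$$

In the regime of (1.2), we have $r>0.89$. When $Q/T\to\infty$, the optimal constant is $C=\sqrt{3+1/T}$.

The upper bound is attained by a scheme that we call MISO$^\star$. It builds on three earlier ideas:

- the table of quadratic surrogates of [8];
- one auxiliary point per function, as in [6];
- Lyapunov functions built from the shifted functions $f^t-\frac\mu2\|\cdot\|^2$, as in [14, 17].

Its new ingredient is a table update that makes all terms involving the new gradient cancel in the analysis.

The lower bound uses a smoothed maximum of simple functions, as in [3, 4], hidden at random in a large space, as in [16]. The classical hard instance [6] consists of $T$ independent problems. Ours couples the $T$ functions, and the exact constant comes from this coupling.

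Section 2 sets up the problem and proves a basic inequality. Section 3 presents MISO$^\star$ and its proximal version. Section 4 contains the lower bounds, and Section 5 discusses what remains open. Appendix A lists the classical facts that we use.

## 2. Incremental methods with quadratic surrogate functions

All norms are Euclidean, and we work under the following assumption.

**(A)** The functions $f^t:\mathbb R^p\to\mathbb R$ are $\mu$-strongly convex and have $L$-Lipschitz gradients, with $L>\mu>0$.

We define

$$
\ell\triangleq Q-1,\qquad \varphi^t\triangleq\frac1\mu f^t-\frac12\|\cdot\|^2 .
$$

Assumption (A) says exactly that each $\varphi^t$ is convex and $\ell$-smooth. Up to an additive constant, the minorizing surrogate of $f^t$ at a point $\kappa$ is $\theta\mapsto\mu(\frac12\|\theta\|^2+\langle a^t,\theta\rangle)$ with $a^t=\nabla\varphi^t(\kappa)$. The average of these surrogates is minimized at $-\frac1T\sum_ta^t$. The scheme behind (1.2) replaces one vector $a^t$ by $\nabla\varphi^t(\theta_{n-1})$ and moves to this minimizer. We compare our algorithm with a much larger class.

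**Definition 2.1 (Incremental first-order methods).** *Such a method knows $T,L,\mu,\theta_0$, and first receives $f^t(\theta_0)$ and $\nabla f^t(\theta_0)$ for all $t$. At iteration $n$, it chooses an index $\hat t_n$ and a point $\kappa_n\in\mathbb R^p$, receives $f^{\hat t_n}(\kappa_n)$ and $\nabla f^{\hat t_n}(\kappa_n)$, and outputs $\theta_n$. Its choices are arbitrary measurable functions of the answers received and of a random seed. It uses* independent uniform sampling *if the indices are part of the seed and are i.i.d. uniform on $\{1,\dots,T\}$.*

**Lemma 2.2 (Basic properties of $r$).** *Equation (1.3) has a unique positive solution, and*

$$
\frac{T}{T+\ell}<r<1,\qquad r\ge\frac{3}{1+\sqrt{4+3\ell/T}}.
$$

*If $T=1$, then $1-r=(1-1/\sqrt Q)^2$. If $Q/T\to\infty$, then $r\sim\sqrt{(3T+1)/Q}$.*

*Proof.* After expansion, (1.3) reads

$$
(T+\ell)r^2+2Tr=3T+\ell/Q.\tag{2.1}
$$

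The left side increases on $\mathbb R_+$. It is smaller than $3T$ at $T/(T+\ell)$ and equals $3T+\ell$ at $1$, which gives uniqueness and the first bounds. The next bound is the root of (2.1) with the term $\ell/Q$ removed. For $T=1$, (1.3) gives $1+rQ=2\sqrt Q$. Finally, $\ell r^2\le3T+1$, so $r\to0$ when $Q/T\to\infty$. Then (2.1) gives $\ell r^2\sim3T+1$. ∎

Our upper bounds rest on the quantity

$$
\Delta^t(y,y')\triangleq\varphi^t(y)-\varphi^t(y')-\langle\nabla\varphi^t(y'),y-y'\rangle-\frac1{2\ell}\|\nabla\varphi^t(y)-\nabla\varphi^t(y')\|^2,
$$

which is non-negative by Lemma A.1. Given a point $\theta^\star$, we set $a_\star^t\triangleq\nabla\varphi^t(\theta^\star)$ and $W^t(y)\triangleq\Delta^t(y,\theta^\star)$. The next lemma holds for any $\theta^\star$.

**Lemma 2.3 (Effect of one gradient evaluation).** *Let $y,\theta,a\in\mathbb R^p$ and $s\in[0,1]$. Define*

$$
\kappa= s\theta+(1-s)\Big(y+\frac{a-\nabla\varphi^t(y)}{\ell}\Big),\qquad d=\nabla\varphi^t(\kappa)-a.\tag{2.2}
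$$

*Then, with $x=\theta-\theta^\star$ and $\alpha=a-a_\star^t$,*

$$
W^t(\kappa)\le(1-s)W^t(y)+s\langle\alpha+d,x\rangle-\frac{s\|\alpha\|^2+(1+s)\langle\alpha,d\rangle+\|d\|^2}{\ell}.\tag{2.3}
$$

*In particular, with $\beta=\nabla\varphi^t(\theta)-a^t_\star$,*

$$
W^t(\theta)\le\langle\beta,x\rangle-\|\beta\|^2/\ell.\tag{2.4}
$$

*Proof.* Translate the origin to $\theta^\star$, subtract from $\varphi^t$ its tangent at that point, and replace $a$ by $\alpha$. This preserves $\Delta^t$ and (2.2). We may therefore assume that $\theta^\star=0$, $\varphi^t(0)=0$ and $a^t_\star=0$.

Let $b=\nabla\varphi^t(\kappa)=\alpha+d$, $u=y-\nabla\varphi^t(y)/\ell$ and $u'=\kappa-b/\ell$. Expanding the squares gives

$$
\Delta^t(y,\kappa)=W^t(y)-W^t(\kappa)+\langle b,u'-u\rangle,\qquad \Delta^t(0,\kappa)=-W^t(\kappa)+\langle b,u'\rangle .
$$

We add these non-negative quantities with weights $1-s$ and $s$, and obtain

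$$
W^t(\kappa)\le(1-s)W^t(y)+\langle b,u'-(1-s)u\rangle .
$$

By (2.2), $u'-(1-s)u=sx-(s\alpha+d)/\ell$, which yields (2.3). The case $s=1$ is (2.4). ∎

## 3. An optimal incremental algorithm: MISO$^\star$

### 3.1. Smooth unconstrained optimization

Algorithm 1 uses the constants

$$
\omega\triangleq\frac{1+r}2,\qquad\eta\triangleq\frac{1+rQ}{2TQ},\qquad\nu\triangleq\frac\omega T-\eta=\frac{\ell}{2TQ}.
$$

In this notation, (1.3) becomes

$$
(1-1/T)\,\omega^2+TQ\eta^2=1.\tag{3.1}
$$

> **Algorithm 1.** Incremental scheme MISO$^\star$.
>
> **Initialization.** For all $t$, set $y_0^t=\theta_0$ and $a_0^t=\nabla\varphi^t(\theta_0)-\nabla f(\theta_0)/\mu$.
>
> **For** $n=1,2,\dots$
>
> 1. Draw $t=\hat t_n$ uniformly and independently of the past.
> 2. Compute $\kappa_n$ and $d_n$ by (2.2), with $(s,\theta,y,a)=(r,\theta_{n-1},y^t_{n-1},a^t_{n-1})$.
> 3. Set $y_n^t=\kappa_n$, and $y_n^j=y_{n-1}^j$ for $j\ne t$.
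> 4. Set $a_n^j=a_{n-1}^j+(\omega\mathbf 1_{j=t}-\nu)\,d_n$ for all $j$.
> 5. Set $\theta_n=\theta_{n-1}-\eta d_n$.

By induction, $\theta_n=-\frac1T\sum_ja_n^j$ for all $n\ge0$. The iterate thus minimizes an average of quadratic surrogates, as in MISO, although these need no longer be lower bounds. The values $r=\omega=1$, $\nu=0$ and $\eta=1/T$ would give back the update of [8].

**Proposition 3.1 (Convergence rate of MISO$^\star$).** *Under (A), the iterates of Algorithm 1 satisfy, for all $n\ge0$,*

$$
\mathbb E\|\theta_n-\theta^\star\|^2\le\Big(1-\frac rT\Big)^n\min\Big\{\frac{\|\nabla f(\theta_0)\|^2}{\mu^2},\ Q\|\theta_0-\theta^\star\|^2\Big\}.\tag{3.2}
$$

*Proof.* The proof has four steps.

*Preliminaries.* Let $x_n=\theta_n-\theta^\star$ and $\alpha_n^j=a_n^j-a_\star^j$. Since $\nabla f(\theta^\star)=0$, we have $\sum_j\alpha_n^j=-Tx_n$. Define

$$
S_n\triangleq\frac1\ell\sum_{j=1}^T\|\alpha_n^j\|^2+T\|x_n\|^2,\qquad V_n\triangleq S_n+\sum_{j=1}^TW^j(y_n^j).
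$$

Jensen's inequality gives $\sum_j\|\alpha_n^j\|^2\ge T\|x_n\|^2$, and so

$$
V_n\ge\frac{TQ}{\ell}\|x_n\|^2.\tag{3.3}
$$

*Variation of the quadratic part.* Fix $n\ge1$, and write $t=\hat t_n$, $x=x_{n-1}$, $\alpha^j=\alpha^j_{n-1}$ and $d=d_n$. Steps 4 and 5 give

$$
S_n-S_{n-1}=\frac{2\omega}\ell\langle\alpha^t,d\rangle+\Big(\frac{2T\nu}{\ell}-2T\eta\Big)\langle x,d\rangle+\frac{\omega^2-2\omega\nu+T\nu^2+T\ell\eta^2}{\ell}\|d\|^2 .
$$

The coefficient of $\langle x,d\rangle$ is $1/Q-(1+rQ)/Q=-r$. With $\nu=\omega/T-\eta$, the last numerator equals the left side of (3.1), which is $1$. Hence

$$
S_n-S_{n-1}=\frac{(1+r)\langle\alpha^t,d\rangle+\|d\|^2}{\ell}-r\langle x,d\rangle .
$$

*Contraction.* We add (2.3) with $s=r$. All terms containing $d$ cancel, leaving

$$
V_n-V_{n-1}\le-r\Big(W^t(y_{n-1}^t)+\frac{\|\alpha^t\|^2}{\ell}-\langle\alpha^t,x\rangle\Big).
$$

The sum over $t$ of the terms in parentheses is $V_{n-1}$. Averaging over $\hat t_n$ therefore gives $\mathbb E[V_n]\le(1-r/T)\,\mathbb E[V_{n-1}]$.

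*Initial value.* Let $G=\nabla f(\theta_0)/\mu$ and $\beta^j=\nabla\varphi^j(\theta_0)-a_\star^j$. The mean of the $\beta^j$ is $G-x_0$, and $\alpha_0^j=\beta^j-G$. By (2.4),

$$
\frac{V_0}T\le\langle G-x_0,x_0\rangle+\|x_0\|^2+\frac{\|x_0\|^2-\|G-x_0\|^2}{\ell}=\frac{(Q+1)\langle G,x_0\rangle-\|G\|^2}{\ell}.
$$

Strong convexity gives $\|x_0\|\le\|G\|$, so the last numerator is at most $Q\|G\|^2$. Maximizing it over $G$ shows that it is also at most $\frac14(Q+1)^2\|x_0\|^2\le Q^2\|x_0\|^2$. We conclude with (3.3). ∎

Since $f$ is $L$-smooth, (3.2) implies

$$
\mathbb E[f(\theta_n)-f^\star]\le\Big(1-\frac rT\Big)^n\frac{Q}{2\mu}\|\nabla f(\theta_0)\|^2
$$

with no condition on $T$. When $T\ge2Q$, Lemma 2.2 gives $r\ge3/(1+\sqrt{5.5})>0.89$. The leading factor is then at least eight times smaller than in (1.2). When $T=1$, we recover the rate $(1-1/\sqrt Q)^2$ of [15].

### 3.2. Composite optimization

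We now minimize $f+\psi$, where $\psi$ is proper, closed and convex, and may include the indicator function of a constraint set. In this subsection, $\theta^\star$ is the minimizer of $f+\psi$. We set

$$
s\triangleq\Big(1-\frac1{2T}\Big)r,\qquad\gamma\triangleq1-\sqrt{1-s/T},
$$

and a bar denotes an average over the $T$ functions.

> **Algorithm 2.** Proximal MISO$^\star$.
>
> **Initialization.** Set $\zeta_0=\theta_0$. For all $t$, set $y_0^t=\theta_0$ and $a_0^t=\nabla\varphi^t(\theta_0)$.
>
> **For** $n=1,2,\dots$
>
> 1. Set $\theta_n=\operatorname{Prox}_{\gamma\psi/\mu}[(1-\gamma)\zeta_{n-1}-\gamma\bar a_{n-1}]$.
> 2. Draw $t=\hat t_n$ uniformly and independently of the past.
> 3. Compute $\kappa_n$ and $d_n$ by (2.2), with $(\theta,y,a)=(\theta_n,y^t_{n-1},a^t_{n-1})$.
> 4. Set $y_n^t=\kappa_n$ and $a_n^t=a_{n-1}^t+\frac{1+s}2d_n$, and keep the other entries unchanged.
> 5. Set $\zeta_n=\theta_n-\gamma d_n$.

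**Proposition 3.2 (Convergence rate for composite problems).** *Under (A), the iterates of Algorithm 2 satisfy, for all $n\ge1$,*

$$
\mathbb E\|\theta_n-\theta^\star\|^2\le4Q\Big(1-\frac sT\Big)^{n-1}\|\theta_0-\theta^\star\|^2 .
$$

*Proof.* Let $\lambda=s/(2\gamma)$, $z_n=\zeta_n-\theta^\star$, $x_n=\theta_n-\theta^\star$ and $\alpha_n^j=a_n^j-a_\star^j$. Define

$$
E_n^j\triangleq W^j(y_n^j)+\|\alpha_n^j\|^2/\ell,\qquad V_n\triangleq\lambda\|z_n\|^2+\sum_{j=1}^TE_n^j .
$$

*Step-size condition.* Since $\sqrt{1-s/T}\ge1-1/T$, we have

$$
\gamma=\frac{s/T}{1+\sqrt{1-s/T}}\le\frac r{2T}.
$$

Together with (2.1), this gives

$$
2\ell s\gamma\le\Big(1-\frac1{2T}\Big)\frac{\ell r^2}{T}\le\Big(1-\frac1{2T}\Big)\Big(3+\frac1T-2r-r^2\Big)\le3-2s-s^2 .
$$

Equivalently,

$$
\ell\lambda\gamma^2\le1-(1+s)^2/4.\tag{3.4}
$$

*Proximal step.* The optimality condition reads $\theta^\star=\operatorname{Prox}_{\gamma\psi/\mu}[(1-\gamma)\theta^\star-\gamma\bar a_\star]$. Lemma A.2 then gives $\|x_n\|^2\le\langle x_n,(1-\gamma)z_{n-1}-\gamma\bar\alpha_{n-1}\rangle$. By the inequalities of Young and Cauchy–Schwarz,

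$$
\|x_n\|^2+2\gamma\langle x_n,\bar\alpha_{n-1}\rangle\le\Big(1-\frac sT\Big)\|z_{n-1}\|^2,\qquad\|x_n\|\le\|z_{n-1}\|+\gamma\|\bar\alpha_{n-1}\|.\tag{3.5}
$$

*Contraction.* For $t=\hat t_n$, inequality (2.3) and step 4 give

$$
E_n^t\le(1-s)E_{n-1}^t+s\langle\alpha^t_{n-1}+d_n,x_n\rangle-\frac{1-(1+s)^2/4}{\ell}\|d_n\|^2 .
$$

Moreover, $\lambda\|z_n\|^2=\lambda\|x_n\|^2-s\langle d_n,x_n\rangle+\lambda\gamma^2\|d_n\|^2$. We add the two relations, use (3.4), and average over $\hat t_n$. The conditional expectation of $V_n$ is then at most

$$
\Big(1-\frac sT\Big)\sum_jE_{n-1}^j+\lambda\big(\|x_n\|^2+2\gamma\langle x_n,\bar\alpha_{n-1}\rangle\big)\le\Big(1-\frac sT\Big)V_{n-1},
$$

where the last inequality uses (3.5).

*Conclusion.* We have $V_{n-1}\ge\lambda\|z_{n-1}\|^2+(T/\ell)\|\bar\alpha_{n-1}\|^2$. The second part of (3.5), the Cauchy–Schwarz inequality and (3.4) yield

$$
\|x_n\|^2\le(1/\lambda+\gamma^2\ell/T)\,V_{n-1}\le2V_{n-1}/\lambda .
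$$

By (2.4) and the $\ell$-smoothness of the $\varphi^j$, we have $V_0\le(\lambda+T\ell)\|x_0\|^2$. Finally, $\gamma\le s/T$ gives $\lambda\ge T/2$, so $2V_0/\lambda\le4Q\|x_0\|^2$. ∎

One batch proximal gradient step from $\theta_n$ produces a point whose objective gap is at most $\frac L2\|\theta_n-\theta^\star\|^2$ [8, Lemma 2.3]. The same rate therefore holds for function values. For comparison, the composite rate in [8, Proposition 3.3] is $1-\Theta(1/(TQ))$. Since $\psi=0$ is allowed, (1.4) shows that no method with independent uniform sampling can replace $s$ by a constant larger than $r$.

### 3.3. Practical implementation

Both algorithms use $y^t$ only through the vector $y^t-\nabla\varphi^t(y^t)/\ell$. They thus store two vectors per function and compute one gradient per iteration. In Algorithm 1, the correction $-\nu d_n$ is common to all functions and can be accumulated in one shared vector. In Algorithm 2, the average $\bar a_n$ is updated along with $a^t_n$. Apart from the gradient and the proximal operator, an iteration costs $O(p)$ operations.

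## 4. Lower bounds

### 4.1. A family of difficult problems

We use $T$ blocks of $M$ coordinates, placed at unknown positions in $\mathbb R^p$. A call to $f^t$ uncovers some coordinates of block $t$, in decreasing order of their labels. How many it uncovers depends on the progress already made in all the blocks.

Fix $m\in[0,\ell)$, set $P=T+(T-1)m$, and fix $K\in(P,P+\ell)$. Let

$$
U=1+P/\ell,\qquad U'=1-m/\ell,\qquad 0<\tau<\min\{U-K/\ell,\ U'\},
$$

and define

$$
c_1=\frac{(K-P)(U-K/\ell-\tau)}{K(U+\tau)},\qquad c_2=\frac{m(U'-\tau)}{K(U+\tau)},\qquad c=c_1+(T-1)c_2.\tag{4.1}
$$

These numbers are non-negative and non-increasing in $\tau$. Let $c^0$ be the value of $c$ at $\tau=0$. Using $(T-1)m=P-T$, we find

$$
\begin{aligned}
K(\ell+P)(1-c^0)&=K(\ell+P)-(K-P)(\ell+P-K)-(T-1)m(\ell-m)\\
&=K^2-KP+P^2+(T-1)m^2+T\ell .
\end{aligned}\tag{4.2}
$$

In particular, $c<1$. For $v\in\mathbb R^T$, we write $w_t(v)\triangleq c_1v_t+c_2\sum_{j\ne t}v_j$.

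Let $\iota$ be an injection from $\{1,\dots,T\}\times\{1,\dots,M\}$ into $\{1,\dots,p\}$. For $u\in\mathbb R^p$ and $\sigma\in(0,M]$, we write $u^j(\sigma)\triangleq u[\iota(j,\lceil\sigma\rceil)]$. We also introduce the scalar functions

$$
A(\xi)=U-\max(\xi,-\tau),\qquad B(\xi)=\max(\xi,\tau)-U' .
$$

For $v\in[0,M]^T$, we set

$$
\pi^t(u;v)=K\!\int_{w_t(v)}^M\!A(u^t(\sigma))\,d\sigma-(K-P)\!\int_{v_t}^M\!A(u^t(\sigma))\,d\sigma+m\sum_{j\ne t}\int_{v_j}^M\!B(u^j(\sigma))\,d\sigma .
$$

Finally, with $R=2U\sqrt{TM}$, we define

$$
\Gamma^t(u)=\max_{v\in[0,M]^T}\pi^t(u;v)+K\sum_{i=1}^M\big(-\tau-u^t(i)\big)_+,\qquad
\varphi^t(y)=\min_{\|u\|\le R}\Big[\Gamma^t(u)+\frac\ell2\|u-y\|^2\Big].\tag{4.3}
$$

**Lemma 4.1 (Basic properties of the construction).** *The functions $f^t=\mu(\varphi^t+\frac12\|\cdot\|^2)$ satisfy (A). Their average is minimized by the vector $\theta^\star$ that equals $1$ on the range of $\iota$ and $0$ elsewhere.*

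*Proof.* Fix $v$. In $\pi^t(u;v)$, the term $A(u^t(i))$ has a coefficient $\chi\in[-(K-P),K]$. The function $\xi\mapsto\chi A(\xi)+K(-\tau-\xi)_+$ has slope $-K$ to the left of $-\tau$ and slope $-\chi\ge-K$ to the right, so it is convex. The terms from the other blocks are non-negative multiples of the convex function $B$. Hence $\Gamma^t$ is a maximum of convex functions. By Lemma A.2, $\varphi^t$ is convex and $\ell$-smooth.

Let $a^t_\star$ equal $-P$ on block $t$, $m$ on the other blocks, and $0$ elsewhere. The point $u_\star=\theta^\star-a_\star^t/\ell$ equals $U$ on block $t$ and $U'$ on the other blocks, and $\|u_\star\|\le R$. At $u_\star$, all the functions $\pi^t(\cdot;v)$ vanish, and the sum in (4.3) vanishes in a neighborhood. The function $\pi^t(\cdot;0)$ has gradient $a^t_\star$ there, so $a_\star^t\in\partial\Gamma^t(u_\star)$.

It follows that $u_\star$ attains the minimum in (4.3) for $y=\theta^\star$, and that $\nabla\varphi^t(\theta^\star)=a_\star^t$. Since $-P+(T-1)m=-T$, we obtain $\nabla f(\theta^\star)=0$. ∎

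We now describe what one call reveals. A *state* is a vector $h\in\{0,\dots,M\}^T$. The pair $(j,i)$ and the coordinate $\iota(j,i)$ are *hidden* in $h$ when $i\le h_j$. The state $h^{(t)}$ is obtained from $h$ by replacing $h_t$ with $\min\{h_t,\lfloor w_t(h)\rfloor\}$.

We define truncated functions $\Gamma_h^t$ and $\varphi^t_h$ as in (4.3), with two changes:

- the maximum is restricted to $v\ge h$;
- the sum is restricted to $i>h^{(t)}_t$.

For $v\ge h$, the function $\pi^t(\cdot;v)$ involves no coordinate hidden in $h^{(t)}$. Hence $\Gamma_h^t$ is still convex, and $\Gamma_h^t\le\Gamma^t$. Moreover, $\varphi_h^t$ depends on $\iota$ only through the pairs that are not hidden in $h^{(t)}$.

Let $R'=R+K\sqrt{TM}/\ell$ and $\delta=\tau/R'$. We call a coordinate $i$ *heavy* for $y\in\mathbb R^p$ if $|y[i]|>\delta\|y\|$. Every vector has at most $\delta^{-2}$ heavy coordinates.

**Lemma 4.2 (Information revealed by one call).** *If no coordinate hidden in $h$ is heavy for $y$, then $\varphi^t(y)=\varphi_h^t(y)$ and $\nabla\varphi^t(y)=\nabla\varphi_h^t(y)$.*

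*Proof.* Let $u$ attain the minimum that defines $\varphi_h^t(y)$. It suffices to show that $\Gamma^t(u)=\Gamma_h^t(u)$. Indeed, $\Gamma^t\ge\Gamma_h^t$ then implies that $u$ also attains the minimum in (4.3). The two values agree, and both gradients equal $\ell(y-u)$.

*Location of $u$.* By optimality, there are $g\in\partial\Gamma_h^t(u)$ and a multiplier $\lambda\ge0$ such that

$$
u=y'-\frac{g}{\ell+\lambda},\qquad\text{where }y'=\frac{\ell}{\ell+\lambda}\,y .
$$

The slopes described in the proof of Lemma 4.1 are at most $K$ in absolute value; for the other blocks, note that $m<P<K$ when $T\ge2$. Thus $g$ has at most $TM$ nonzero entries, each bounded by $K$, and $\|y'\|\le R'$.

Since $y'$ is a positive multiple of $y$, its entries hidden in $h$ are at most $\delta R'=\tau$ in absolute value. Also, $g$ vanishes on the coordinates hidden in $h^{(t)}$. Consequently,

$$
u^t(i)\le\tau+K/\ell\ \text{ for }i\le h_t,\qquad|u^j(i)|\le\tau\ \text{ for all }(j,i)\text{ hidden in }h^{(t)}.\tag{4.4}
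$$

In particular, the terms removed from the sum in (4.3) vanish at $u$.

*Monotonicity in $v$.* The function $v\mapsto\pi^t(u;v)$ is continuous and piecewise linear, and $A\le U+\tau$ everywhere. When $v_t<h_t$, relations (4.4) and (4.1) show that its slope in $v_t$ is at least

$$
-Kc_1(U+\tau)+(K-P)(U-K/\ell-\tau)=0 .
$$

When $j\ne t$ and $v_j<h_j$, its slope in $v_j$ is at least

$$
-Kc_2(U+\tau)+m(U'-\tau)=0 .
$$

Raising the entries of $v$ one at a time to $\max(v_j,h_j)$ therefore does not decrease $\pi^t(u;v)$. The maximum is attained at some $v\ge h$, and $\Gamma^t(u)=\Gamma^t_h(u)$. ∎

### 4.2. Optimality of MISO$^\star$

**Proposition 4.3 (Lower bounds for incremental methods).** *Fix $T\ge1$, $L>\mu>0$, $n\ge0$ and $\varepsilon\in(0,1)$. There is a dimension $p$ such that the following holds for every method of Definition 2.1 started at $\theta_0=0$.*

*(i) If the method uses independent uniform sampling, some problem satisfying (A), with $\theta^\star\ne0$, gives*

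$$
\mathbb E\|\theta_n-\theta^\star\|^2\ge(1-\varepsilon)(1-r)\Big(1-\frac rT\Big)^n\|\theta^\star\|^2 .
$$

*(ii) However the indices are chosen, some such problem gives*

$$
\mathbb E\|\theta_n-\theta^\star\|^2\ge(1-\varepsilon)\Big(1-\sqrt{\tfrac{T}{T+\ell}}\Big)^{2+2n/T}\|\theta^\star\|^2 .
$$

*Proof.* We use the functions of Section 4.1, with $\iota$ uniformly distributed and independent of the seed. Since $\|\theta^\star\|^2=TM$ for every $\iota$, it suffices to bound the error on average over $\iota$.

*A simulated run.* We run the method with answers computed from the truncated functions. The initial calls at $0$ use the state $(M,\dots,M)$. We then let all entries of $h^0$ equal $\lfloor cM\rfloor$. Iteration $k$ is answered with $\varphi^{\hat t_k}_{h^{k-1}}$, and we set $h^k=(h^{k-1})^{(\hat t_k)}$.

We expose the value $\iota(j,i)$ when $(j,i)$ stops being hidden. The index $\hat t_k$, the point $\kappa_k$ and the state $h^k$ are determined by the seed and the values exposed before iteration $k$. By induction, given this information, the unexposed values form a uniform injection into the unused coordinates.

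A hidden coordinate is thus heavy for $\kappa_k$ with probability at most $\delta^{-2}/(p-TM)$. The same holds for the output $\theta_n$ and the coordinates hidden in $h^n$. Let $\mathcal E$ be the event that none of these $n+1$ points has a heavy coordinate that is hidden when the point is chosen. Then

$$
\mathbb P(\mathcal E^c)\le\frac{(n+1)TM}{\delta^2(p-TM)} .
$$

The vector $0$ has no heavy coordinate. On $\mathcal E$, Lemma 4.2 therefore shows that the simulated run coincides with the true one. On this event we also have

$$
\|\theta_n-\theta^\star\|^2\ge(1-\tau)^2\sum_jh^n_j.\tag{4.5}
$$

Indeed, if $\|\theta_n\|\le R'$, the hidden entries of $\theta_n$ are at most $\tau$, whereas those of $\theta^\star$ equal $1$. Otherwise $\|\theta_n\|>2\sqrt{TM}$, and the left side of (4.5) exceeds $TM$.

*Evolution of the state.* Let $v^0=(c,\dots,c)$. We obtain $v^k$ from $v^{k-1}$ by replacing its entry $t=\hat t_k$ with $w_t(v^{k-1})$.

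We claim that $w_j(v^k)\le v_j^k$ for all $j$ and $k$. This holds for $k=0$ because $c<1$. If it holds at step $k-1$, then $v^k\le v^{k-1}$, and so $w_j(v^k)\le w_j(v^{k-1})\le v^k_j$. This proves the claim and shows that the sequence $(v^k)$ is non-increasing.

The coefficients of $w_t$ are non-negative with sum below $1$, and each rounding costs at most $1$. A second induction thus gives $h_j^k\ge Mv_j^k-(k+1)$. Writing $\bar v^n$ for the mean entry of $v^n$, we deduce from (4.5) that

$$
\frac{\mathbb E\|\theta_n-\theta^\star\|^2}{TM}\ge(1-\tau)^2\,\mathbb E[\bar v^n]-\frac{n+1}{M}-\mathbb P(\mathcal E^c).\tag{4.6}
$$

For fixed $\tau$, the last two terms become arbitrarily small when we take first $M$, then $p$, large enough.

*Independent uniform sampling.* Since $\sum_tw_t(v)=c\sum_tv_t$, averaging over each index in turn gives

$$
\mathbb E[\bar v^n]=c\Big(1-\frac{1-c}T\Big)^n .
$$

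Part (i) will follow by taking $\tau$ small, once we find admissible parameters with $c^0=1-r$. Let $Z=1+rQ$, and choose

$$
m=\frac\ell Z,\qquad K=\frac1\eta=\frac{2TQ}{Z}.
$$

These values are admissible, since $0<m<\ell$ and, by Lemma 2.2,

$$
K-P=\frac{TQ(1-r)+\ell}{Z}>0,\qquad P+\ell-K=\frac{Q\,(r(T+\ell)-T)}{Z}>0 .
$$

We also have $1+m=\omega K/T$, which gives

$$
P=1+(1-1/T)\,\omega K,\qquad P^2+(T-1)m^2=T+(1-1/T)\,\omega^2K^2 .
$$

Using (4.2), the identity $2\omega+r\ell=Z$, and finally (3.1), we obtain

$$
\begin{aligned}
K(\ell+P)(1-c^0-r)&=K^2-2\omega KP-r\ell K+P^2+(T-1)m^2+T\ell\\
&=\big(1-(1-1/T)\omega^2\big)K^2-ZK+TQ\\
&=TQ-2TQ+TQ=0 .
\end{aligned}
$$

*Arbitrary indices.* Choose instead $m=0$, so that $P=T$, and $K=\sqrt{T(T+\ell)}$. Then $c_2=0$, and $c_1\to(1-\sqrt{T/(T+\ell)})^2$ as $\tau\to0$. If the index $j$ is chosen $n_j$ times, then $v^n_j=c_1^{1+n_j}$. Jensen's inequality gives $\bar v^n\ge c_1^{1+n/T}$, and part (ii) follows from (4.6). ∎

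Combining Proposition 3.1 with Proposition 4.3(i), and letting $\varepsilon\to0$, gives the main result.

**Theorem 4.4 (Optimal linear rate).** *For all $T\ge1$ and $L>\mu>0$, the bounds (1.4) hold. In particular,*

$$
\lim_{n\to\infty}\mathcal R_n^{1/n}=1-\frac rT,
$$

*and Algorithm 1 attains this rate.*

Since $\frac\mu2\|\theta-\theta^\star\|^2\le f(\theta)-f^\star\le\frac L2\|\theta-\theta^\star\|^2$, the same rate is optimal for expected function values.

Proposition 4.3(ii) limits what other orders can gain. When $Q/T\to\infty$, every method has $C\le2+o(1)$, even if it reshuffles the data, makes full passes, or selects indices adaptively. MISO$^\star$ has $C=\sqrt{3+1/T}+o(1)$. In this regime, its exponent is therefore within a factor $2/\sqrt3+o(1)$, about $1.155$, of the best possible under any order.

## 5. Conclusion

We have identified the best linear rate for smooth, strongly convex finite sums under independent uniform sampling, and we have attained it with a variant of MISO. The algorithm needs no large-sample condition and computes one gradient per iteration. Its proximal version has nearly the same rate.

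Several questions remain. The two sides of (1.4) have the same rate but different leading factors. For composite problems, we locate the optimal constant only between $(1-1/(2T))r$ and $r$. The exact rate for methods that choose their indices is also left open. Such methods can be much faster when $T\gg Q$ [5], and for $Q\gg T$ our bounds place their constant between $\sqrt{3+1/T}$ and $2$.

## Appendix A. Classical results

**Lemma A.1 (Smooth convex functions [10, Theorem 2.1.5]).** *If $\varphi:\mathbb R^p\to\mathbb R$ is convex with an $\ell$-Lipschitz gradient, then for all $y,y'$,*

$$
\varphi(y)\ge\varphi(y')+\langle\nabla\varphi(y'),y-y'\rangle+\frac1{2\ell}\|\nabla\varphi(y)-\nabla\varphi(y')\|^2 .
$$

**Lemma A.2 (Proximal operators and Moreau envelopes [9]).** *Let $\Gamma$ be proper, closed and convex. For every $y$, the function $u\mapsto\Gamma(u)+\frac12\|u-y\|^2$ has a unique minimizer $\operatorname{Prox}_\Gamma[y]$, and*

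$$
\|\operatorname{Prox}_\Gamma[y]-\operatorname{Prox}_\Gamma[y']\|^2\le\langle\operatorname{Prox}_\Gamma[y]-\operatorname{Prox}_\Gamma[y'],\,y-y'\rangle .
$$

*For $\ell>0$, the function $y\mapsto\min_u[\Gamma(u)+\frac\ell2\|u-y\|^2]$ is convex and $\ell$-smooth, with gradient $\ell(y-\operatorname{Prox}_{\Gamma/\ell}[y])$.*
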